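# Limits of shrinkage for a high-dimensional mean vector under the invariant loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much shrinkage can improve on the sample mean under the invariant (Mahalanobis) loss when the covariance matrix is unknown and unrestricted. The observations are i.i.d., and the dimension $N$ and sample size $T$ satisfy $N/T\to c$. Suppose first that quadratic forms of the whitened data have variances of Gaussian order, a fourth-moment condition that does not require independent entries. The minimax regret relative to oracle linear shrinkage then tends to zero if $c<1$, and to exactly $2/\log\frac{c+1}{c-1}$ if $c>1$. A closed-form estimator attains this limit when its regularization parameter vanishes slowly, and it dominates the sample mean in finite samples under normality. Suppose next only that every linear combination of the variables has kurtosis at most $\kappa\ge3$. The largest risk reduction that can be guaranteed at the shrinkage target, without asymptotically losing to the sample mean elsewhere, is then of exact order $\min(c,1/\kappa)/(1+c)$ and never exceeds $3/\kappa$.

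**Keywords:** high-dimensional asymptotics, invariant loss, mean-vector estimation, minimax regret, shrinkage estimation.

**JEL classification:** C13, C14, C55, G11.

## 1 Introduction

Shrinkage estimators are usually built in two stages: one derives an oracle intensity, and then replaces it with a bona-fide estimate. Under the invariant loss, the oracle intensity for the sample mean depends on $\mu'\Sigma^{-1}\mu$, which for asset returns is the squared maximal Sharpe ratio. The second stage therefore involves the precision matrix, about which the data say little when $N$ is comparable to $T$.

Our objective is to determine how much of the oracle's improvement can be achieved by any bona-fide estimator. Under normality, James & Stein (1961) improve on the sample mean when $T>N$, and Chételat & Wells (2012) do so when $N>T$ using the Moore–Penrose inverse. Wang et al. (2014) and Bodnar et al. (2019) derive asymptotically optimal linear shrinkage when the whitened data have i.i.d. entries. Fathi et al. (2022) relax normality under the mean squared error. Under that same loss, Asimit, Chen & Lassance (2026) require only i.i.d. observations with bounded fourth moments, and they ask whether the invariant loss can also be handled without i.i.d. entries.

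When $N>T$, Hong et al. (2026) estimate $\mu'\Sigma^{-1}\mu$ consistently if the eigenvalues of $\Sigma$ are bounded above and below; see also Kong & Valiant (2018). That restriction depends on how the variables are expressed, whereas the loss does not. We leave $\Sigma$ unrestricted, as James & Stein and Chételat & Wells do, and make three contributions.

First, we give a finite-sample lower bound for $N>T$. Under normality, every estimator with bounded risk has, at $\mu=0$, a worst-case risk over $\Sigma$ of at least
$$\Big(\sum_{l=1}^T\frac1{N+T+1-2l}\Big)^{-1}\ \longrightarrow\ \frac{2}{\log\frac{c+1}{c-1}}.$$
The oracle has zero risk there, so no estimator can track it uniformly.

Second, we show that this constant is the exact asymptotic minimax regret. The estimator that attains it is not a multiple of the sample mean: it averages regression adjustments over nested sets of variables. It dominates the sample mean in finite samples under normality, and its asymptotic optimality needs only a variance bound for quadratic forms. The i.i.d.-entries assumption can thus be replaced by a condition on fourth moments. The target can be zero or a common mean.

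Third, we show that bounded kurtosis alone is not enough, and quantify what remains. If all portfolios have kurtosis at most $\kappa$, the best guaranteed improvement at the target is of order $\min(c,1/\kappa)/(1+c)$. The regret is at least $c-3/\kappa$, even when $N<T$.

Several tools are classical. The triangular group and weights of the form $N+T+1-2l$ come from the covariance estimator of James & Stein (1961). Kariya et al. (1988) use that group for constrained mean estimation. Our reduction to equivariant rules is a version of the Hunt–Stein argument (Kiefer 1957), and our risk identity follows Stein (1981). El Karoui (2010) shows that elliptical heavy tails alter high-dimensional portfolio formulas. To our knowledge, the limits obtained here and the estimator that attains the exact one are new.

Section 2 presents the problem. Sections 3 and 4 give the results with and without normality. Section 5 evaluates the bounds numerically, and Section 6 concludes. The supplementary material contains the proofs.

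## 2 Presentation of the problem

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbf 1$ for a vector of ones, and $\wedge$, $\vee$ for minimum and maximum. Limits are taken as $T\to\infty$ with $N/T\to c\in(0,\infty)$. The letter $C$ denotes a constant that does not depend on $T$ and may change between occurrences. We define
$$r(c):=\begin{cases}0,&c<1,\\[2pt] 2\big/\log\frac{c+1}{c-1},&c>1,\end{cases}\qquad d:=c-r(c)>0.\tag{1}$$

### 2.2 Assumptions

**Assumption 1** *The observations $X_1,\dots,X_T\in\mathbb R^N$ are i.i.d. from a distribution $P$ with mean $\mu$ and positive-definite covariance matrix $\Sigma$.*

Assumption 1 holds throughout. Let $\epsilon:=\Sigma^{-1/2}(X_1-\mu)$. We consider two moment conditions.

**Assumption 2** *For a constant $M\ge2$, $\mathbb V[\epsilon'A\epsilon]\le M\operatorname{tr}(A^2)$ for all symmetric $A$.*

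**Assumption 3** *For a constant $\kappa\ge3$, $\mathbb E[(v'\epsilon)^4]\le\kappa$ for all unit vectors $v$.*

Let $\mathcal V_M$ and $\mathcal K_\kappa$ be the classes defined by Assumptions 2 and 3, and $\mathcal N$ the class of normal distributions. All three are invariant under invertible affine maps, and $\mathcal N\subset\mathcal V_M\subset\mathcal K_{M+1}$.

Assumption 2 is a quantitative form of the condition of Bai & Zhou (2008). It holds with $M=2\vee(m_4-1)$ if $\epsilon$ has independent entries with fourth moments at most $m_4$. It also holds on all of $\mathcal K_3$, with $M=4$. Indeed, for $A\succeq0$ and an independent $g\sim N(0,A)$,
$$3\,\mathbb E[(\epsilon'A\epsilon)^2]=\mathbb E[(g'\epsilon)^4]\le3\,\mathbb E|g|^4=3\big((\operatorname{tr}A)^2+2\operatorname{tr}A^2\big),$$
and a general $A$ splits into its positive and negative parts.

### 2.3 Regret and guaranteed gain

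The risk of an estimator $\delta$ is $R_P(\delta):=\mathbb E[(\delta-\mu)'\Sigma^{-1}(\delta-\mu)]$. The sample mean $\bar X$ has risk $N/T$. With $\theta^2:=\mu'\Sigma^{-1}\mu$, the oracle multiple of $\bar X$ has risk
$$R^\star_P:=\min_\alpha R_P(\alpha\bar X)=\frac{(N/T)\,\theta^2}{N/T+\theta^2}.\tag{2}$$
The *minimax regret* over a class $\mathcal P$ is
$$\operatorname{Reg}_T(\mathcal P):=\inf_\delta\sup_{P\in\mathcal P}\big(R_P(\delta)-R^\star_P\big),$$
where the infimum is over all measurable estimators. A sequence $\delta_T$ is *safe* on $\mathcal P$ if $\limsup_T\sup_{P\in\mathcal P}R_P(\delta_T)\le c$. The *guaranteed gain* is
$$\operatorname{Gain}(\mathcal P):=\sup_{\delta_T\text{ safe}}\Big(c-\limsup_T\sup_{P\in\mathcal P,\ \mu=0}R_P(\delta_T)\Big).$$

### 2.4 The nested shrinkage estimator

Let $W:=\sum_t(X_t-\bar X)(X_t-\bar X)'$. Write $W_l$ for its leading $l\times l$ block, $W_{\cdot l}$ for its first $l$ columns, and $\bar X_l$ for the first $l$ entries of $\bar X$. Let $H_l:=T\bar X_l'W_l^{-1}\bar X_l$. Let $\theta_l^2\le\theta^2$ be the analogue of $\theta^2$ for the first $l$ variables.

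Fix $\eta>0$, an integer $k\le N\wedge(T-3)$, and weights $\nu_1,\dots,\nu_k\ge0$ with $\nu_k>0$ and $\sum_l\nu_l\le1$. Put
$$D:=\sum_l l\nu_l,\qquad h:=N+T-2-2k,\qquad Q:=\sum_{l,m}\nu_l\nu_m(N+T-2-l-m)H_{l\wedge m}.$$
For $D>2$, the *nested shrinkage estimator* is
$$\hat\mu:=\bar X-\hat\lambda\sum_{l=1}^k\nu_lW_{\cdot l}W_l^{-1}\bar X_l,\qquad\hat\lambda:=\frac{D-2}{(1+8/h)(Q+\eta T)}.\tag{3}$$
We set $\hat\mu:=\bar X$ if $W_k$ is singular. Term $l$ is the regression adjustment one would make if the first $l$ variables were known to have mean zero.

We denote by $\hat\mu_\eta$ the following choice of weights. If $N<T$, take $k=N-1$ and $\nu_k=1$. If $N>T$, let
$$\omega(u):=\frac{r(c)}{1+c-2u},\qquad\nu(du):=(1-u)\,\omega'(u)\,du,\qquad u\in[0,1],\tag{4}$$
evaluated at $c=N/T$. Take $k=\lfloor(1-\eta)T\rfloor$, $\nu_l=\nu\big([\frac{l-1}T,\frac lT]\big)$ for $l<k$, and $\nu_k=\nu\big([\frac{k-1}T,1]\big)$. Since $\int_0^1\omega=1$, the total weight is $1-\omega(0)<1$.

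## 3 Shrinkage under normality

Theorem 1 bounds what any estimator can achieve at the target.

**Theorem 1** *Let $N>T$, and let $\delta$ satisfy $\sup_{P\in\mathcal N}R_P(\delta)<\infty$. Then*
$$\sup_{\Sigma\succ0}R_{N(0,\Sigma)}(\delta)\ \ge\ \Big(\sum_{l=1}^T\frac1{N+T+1-2l}\Big)^{-1}.\tag{5}$$

When $N>T$, some portfolio has the same nonzero return in every observation. The data cannot tell whether this reflects a very large Sharpe ratio or overfitting. An estimator with bounded risk must therefore act, in the worst case, as a weighted average of the observations with weights summing to one. Such weights can still improve on equal weights, and (5) bounds by how much.

Theorem 2 gives a finite-sample guarantee for the estimator (3).

**Theorem 2** *Let $P\in\mathcal N$ and $D>2$. Then*
$$R_P(\hat\mu)\le\frac NT-\frac{(D-2)^2}{T(1+8/h)(\mathbb E[Q]+\eta T)}<R_P(\bar X),\tag{6}$$
*where*
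$$\mathbb E[Q]=\sum_{l,m}\nu_l\nu_m(N+T-2-l-m)\,\frac{l\wedge m+T\theta^2_{l\wedge m}}{T-2-l\wedge m}.\tag{7}$$

Thus $\hat\mu$ strictly dominates the sample mean for all $\mu$ and $\Sigma$, whether $N$ is smaller or larger than $T$.

## 4 Shrinkage without normality

Theorem 3 shows that the bounds of Section 3 meet asymptotically, and that they do so under Assumption 2 alone.

**Theorem 3** *Let $c\ne1$ and fix $M\ge2$.*

*i) There is a constant $C_c$ such that, for all sufficiently small $\eta>0$,*
$$\limsup_T\sup_{P\in\mathcal V_M}\Big(R_P(\hat\mu_\eta)-c+\frac{d^2}{d+\theta_k^2}\Big)\le C_c\,\eta.\tag{8}$$

*ii) For every class with $\mathcal N\subset\mathcal P\subset\mathcal V_M$,*
$$\operatorname{Reg}_T(\mathcal P)\to r(c)\qquad\text{and}\qquad\operatorname{Gain}(\mathcal P)=c-r(c).\tag{9}$$
*Both values are attained by $\hat\mu_{\eta_T}$ if $\eta_T\to0$ slowly enough.*

*iii) The limiting minimax regret relative to the oracle over $\alpha\bar X+\beta\mathbf 1$ is also $r(c)$. It is attained by subtracting the last variable from the others, applying $\hat\mu_{\eta_T}$, and transforming back.*

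Theorem 3 covers the model with i.i.d. whitened entries and bounded fourth moments, with $\Sigma$ unrestricted. Enlarging that model to $\mathcal V_M$ costs nothing asymptotically. For $c<1$, the estimator is essentially that of James and Stein. For $c>1$, the oracle is out of reach, but a positive part $d$ of its improvement is attainable.

Theorem 4 describes what happens when only the kurtosis is bounded.

**Theorem 4** *Let $c>0$, $\kappa\ge3$ and $p:=3/\kappa$.*

*i) If $c>p$ and each $\delta_T$ has bounded risk on $\mathcal K_\kappa$, then*
$$\liminf_T\sup_{P\in\mathcal K_\kappa,\ \mu=0}R_P(\delta_T)\ \ge\ r_p(c):=\Big[\frac p2\log\Big(1+\frac2{c-p}\Big)+\frac{1-p}{c-p}\Big]^{-1}\ \ge\ c-p.\tag{10}$$
*In particular, $\liminf_T\operatorname{Reg}_T(\mathcal K_\kappa)\ge r_p(c)$.*

*ii) There is an absolute constant $\gamma>0$ such that*
$$\gamma\,\frac{c\wedge p}{1+c}\ \le\ \operatorname{Gain}(\mathcal K_\kappa)\ \le\ (c\wedge p)\Big(1\wedge\frac4{1+c}\Big).\tag{11}$$

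Some improvement is therefore always possible under Assumption 3, but it is capped at $3/\kappa$ however large $c$ is. In the distributions used for (10), about $3T/\kappa$ variables fluctuate only on a fraction $3/\kappa$ of the dates. They suffice to form a portfolio with constant in-sample return, which makes the target uninformative for all the remaining variables.

## 5 Numerical illustration

Table 1 evaluates (9). Its entries are values of the limiting formulas, not simulation results.

**Table 1: Minimax regret and guaranteed gain under Assumption 2**

| $c$ | $<1$ | 1.1 | 1.25 | 1.5 | 2 | 4 |
|---|---|---|---|---|---|---|
| Minimax regret $r(c)$ | 0 | 0.657 | 0.910 | 1.243 | 1.820 | 3.915 |
| Gain as a share of the sample mean's risk | 100% | 40% | 27% | 17% | 9% | 2% |

The empirical study of Asimit et al. (2026) has $N/T=0.875$. At this ratio, all of the sample mean's risk can asymptotically be removed at the target under Assumption 2. Under Assumption 3 with $\kappa=10$, (10) gives $r_p(c)\approx0.693$, so at most 21% can be guaranteed.

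## 6 Conclusion & Discussion

With an unrestricted covariance matrix and Assumption 2, the asymptotic cost of replacing oracle linear shrinkage with a bona-fide estimator is exactly $r(c)$ for $c\neq1$. Independent whitened entries are not needed. Bounded kurtosis alone can allow much less improvement.

The results have limits. The lower bounds use ill-conditioned covariance matrices and unbounded Sharpe ratios, so prior restrictions on either can lower the regret. For $\kappa>3$, we determine the gain on $\mathcal K_\kappa$ only up to an absolute factor, and we give only a lower bound on the regret. We do not quantify how slowly $\eta_T$ must vanish. Finally, the estimator depends on the order of the variables. By convexity, averaging it over orders chosen independently of the data preserves dominance and the bound (8) with $\theta^2$ in place of $\theta_k^2$.

# Supplementary Material

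Section A provides four lemmas. Section B proves the theorems.

## A Useful Lemmas

### A.1 Lemma statements

Lemma 1 reduces the lower bounds to a least-squares problem. Let $F$ have mean zero and identity covariance, and let $Z$ be an $N\times T$ matrix with i.i.d. columns from $F$. Apply Gram–Schmidt to the rows $z_1,\dots,z_N$ of $Z$, recording a zero row whenever $z_j$ lies in the span of its predecessors. Call the result $Z^*$. Let $E$ be the event that $\mathbf 1\in\operatorname{span}(z_1,\dots,z_{N-1})$.

**Lemma 1** *Suppose $\delta$ has bounded risk over the invertible affine images of $F$. Then its supremum risk over the invertible linear images of $F$ is at least $\mathbb E[\mathbb 1_EV]$, where*
$$V:=\min_{\mathbf 1'a=1}\mathbb E\big[\,|Za|^2\mid Z^*\big].$$

Lemma 2 evaluates the integrals associated with the weights (4).

**Lemma 2** *For $c>1$, we have $\int u\,\nu(du)=d$ and, for all $\theta^2\ge0$,*
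$$\iint(1+c-u-v)\,\frac{u\wedge v+\theta^2}{1-u\wedge v}\,\nu(du)\nu(dv)\le d+\theta^2.$$

For Lemmas 3 and 4, let $\epsilon_t$ be the whitened observations, $Y_t:=(1,\epsilon_t')'$ and $S:=T^{-1}\sum_tY_tY_t'$. Let $S_l$ be the leading block of $S$ of order $l+1$. We have $\mathbb E[Y_tY_t']=I$, and Assumption 2 implies
$$\mathbb V[Y_t'AY_t]\le2M\operatorname{tr}(A'A)\quad\text{for all }A.\tag{A1}$$

**Lemma 3** *Along any sequence of distributions in $\mathcal V_M$:*

*i) $\mathbb E\|S\|^2=O(1)$.*

*ii) If $k/T\to u\in(0,1)$, then $\lambda_{\min}(S_k)\to(1-\sqrt u)^2$ in probability.*

Call $J'(JSJ'+\zeta I)^{-1}J$ a *resolvent* if $J$ is deterministic with bounded norm and $\zeta$ lies in a fixed finite subset of $(0,\infty)$. Consider terms $v'A_1\cdots A_j\tilde v$ of bounded length, where $v,\tilde v$ are bounded deterministic vectors and each $A_i$ is a resolvent or a deterministic matrix of bounded norm. A *regular statistic* is a linear combination of such terms with deterministic coefficients of bounded $\ell_1$ norm.

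**Lemma 4** *Let $\Theta$ be a vector of a fixed number of regular statistics.*

*i) Under Assumption 3, each entry of $\Theta$ has variance $O(1/T)$.*

*ii) Under Assumption 2, replacing the $\epsilon_t$ with standard normal vectors changes $\mathbb E[\psi(\Theta)]$ by $o(1)$, for every $\psi$ with bounded first and second derivatives.*

### A.2 Proof of Lemma 1

Let $\mathcal G$ be the group of invertible lower-triangular matrices, with right Haar measure $\mathfrak m$. It is solvable, hence amenable. Therefore, for every compact $\mathcal C\subset\mathcal G$ and $\varepsilon>0$, there is a compact $\mathcal F$ of positive measure with $\mathfrak m(\mathcal F\mathcal C^{-1})\le(1+\varepsilon)\mathfrak m(\mathcal F)$ (Emerson & Greenleaf 1967).

Let $m_0:=0$, $m_1:=\theta e_N$ and $Z_i:=Z+m_i\mathbf 1'$, where $e_l$ is the $l$th basis vector. The worst-case risks along the two orbits are
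$$A_i:=\sup_{G\in\mathcal G}\mathbb E\,|G^{-1}\delta(GZ_i)-m_i|^2,\qquad i=0,1.$$

Gram–Schmidt gives $Z_0=B_0Z^*$ with $B_0\in\mathcal G$. If row $l$ of $Z^*$ is zero, column $l$ of $B_0$ is free. We set it to $\Lambda e_l$, where $\Lambda$ is an independent Cauchy variable. On $E$, the matrix $Z_1$ is obtained from $Z_0$ by adding a combination of earlier rows to the last row. Hence $Z_1=B_1Z^*$ on $E$, with $B_1\in\mathcal G$.

Put $\Delta(U):=U^{-1}\delta(UZ^*)$, so that $G^{-1}\delta(GZ_i)=B_i\Delta(GB_i)$ on $E$. Integrating over $G\in\mathcal F\mathcal C^{-1}$ and substituting $U=GB_i$ gives
$$\mathfrak m(\mathcal F\mathcal C^{-1})A_i\ge\mathbb E\Big[\mathbb 1_E\mathbb 1_{\{B_i\in\mathcal C\}}\int_{\mathcal F}|B_i\Delta(U)-m_i|^2\,\mathfrak m(dU)\Big].$$
Both $E$ and $\Delta(U)$ are determined by $Z^*$. For $\pi\in(0,1)$, letting $\varepsilon\to0$ therefore yields $A_0+\pi A_1\ge\mathbb E[\mathbb 1_E\inf_x\phi_{\mathcal C}(x)]$, where
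$$\phi_{\mathcal C}(x):=\mathbb E\big[\mathbb 1_{\{B_0\in\mathcal C\}}|B_0x|^2+\pi\mathbb 1_{\{B_1\in\mathcal C\}}|B_1x-m_1|^2\mid Z^*\big].$$

Let $\mathcal C$ increase to $\mathcal G$. The functions $\phi_{\mathcal C}$ are continuous, increasing and eventually coercive. Their minima thus increase to the infimum of their limit $\phi$.

Because $\mathbb E\Lambda^2=\infty$, we have $\phi(x)=\infty$ unless $x_l=0$ for every zero row $l$ of $Z^*$. Such an $x$ equals $Z^*a$ for some $a$, and then $B_ix=Z_ia$. With $\alpha:=\mathbf 1'a$, the inequality $|y+w|^2\ge|w|^2/2-|y|^2$ gives
$$\phi(Z^*a)=\mathbb E\big[|Za|^2+\pi|Za+\theta(\alpha-1)e_N|^2\mid Z^*\big]\ge(1-\pi)\alpha^2V+\frac\pi2\theta^2(\alpha-1)^2.$$
As $\theta\to\infty$, the minimum over $\alpha$ increases to $(1-\pi)V$, while $A_1$ stays bounded. Letting $\theta\to\infty$ and then $\pi\to0$ gives $A_0\ge\mathbb E[\mathbb 1_EV]$. ∎

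### A.3 Proof of Lemma 2

Let $b(u):=1+c-2u$ and $\Phi(u):=\int_0^u\omega$. Then $b\omega=r(c)$, $b\omega'=2\omega$ and $\Phi(1)=1$. Integration by parts gives
$$\int u\,\nu(du)=\int(2u-1)\,\omega=\int(c-b)\,\omega=d.$$

By symmetry, we may replace $1+c-u-v$ with $b(u)$ in the double integral. It then equals
$$2\int\omega(u)\int(u\wedge v+\theta^2)(1-u\vee v)\,\omega'(v)\,dv\,du.$$
Integrating by parts in $v$, the inner integral is
$$u-\Phi(u)+\theta^2\big(1-\Phi(u)-(1-u)\omega(0)\big).$$
Since $2\int\omega\Phi=1$, we have $2\int\omega(u)(u-\Phi(u))\,du=d$ and $2\int\omega(1-\Phi)=1$. The term containing $\omega(0)$ is nonpositive. ∎

### A.4 Proof of Lemma 3

**Part i).** We use the barrier method of Batson et al. (2012), in the randomized form of Srivastava & Vershynin (2013). Add the matrices $Y_tY_t'$ one at a time to a running sum $A$. We maintain a number $b>\|A\|$ with $\operatorname{tr}(bI-A)^{-1}\le1/4$, starting from $b=4(N+1)$.

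Let $G_x:=((b+x)I-A)^{-1}$ and let $Y$ be the next vector. Suppose that
$$Y'G_xY\le\tfrac12\qquad\text{and}\qquad Y'G_x^2Y\le\tfrac x2\operatorname{tr}G_x^2.\tag{A2}$$
Then $b+x>\|A+YY'\|$. By the Sherman–Morrison formula, the new trace is at most $\operatorname{tr}G_x+x\operatorname{tr}G_x^2\le\operatorname{tr}G_0$, so $b+x$ is a valid new barrier.

By (A1) and Chebyshev's inequality, (A2) fails with conditional probability at most $C(\operatorname{tr}G_x^2+x^{-2})$. Take the smallest $x\in\{1,2,4,\dots\}$ that satisfies it. Since $\sum_{i\ge0}2^i/(y+2^i)^2\le C/y$ for $y>0$, the conditional mean of $x$ is at most
$$1+C\sum_{i\ge0}2^i\big(\operatorname{tr}G_{2^i}^2+4^{-i}\big)\le C(1+\operatorname{tr}G_0)\le C.$$
Hence $\mathbb E\|S\|=O(1)$.

Let $v$ be a top unit eigenvector of $S$. Deleting $Y_t$ lowers $\|S\|$ by at most $(v'Y_t)^2/T$. The Efron–Stein inequality gives
$$\mathbb V\|S\|\le T^{-2}\,\mathbb E\sum_t(v'Y_t)^4\le T^{-1}\,\mathbb E\big[\|S\|\max_t|Y_t|^2\big].$$
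By (A1), $\mathbb E\max_t|Y_t|^4\le2(N+1)^2+4MT(N+1)=O(T^2)$. Thus $\mathbb E\|S\|^2\le C+C(\mathbb E\|S\|^2)^{1/2}$. Since $\mathbb E\|S\|^2$ is finite, the claim follows.

**Part ii).** Chafaï & Tikhomirov (2018) prove this convergence for i.i.d. centered isotropic vectors $Y$ under two conditions. The squared one-dimensional marginals must be uniformly integrable. Also, for some $f,g\to0$, every orthogonal projection $\Pi$ of rank $j$ must satisfy $\mathbb P(|\Pi Y|^2-j\ge jf(j))\le g(j)$.

Both conditions follow from (A1), with $f(j)=j^{-1/4}$ and $g(j)=2Mj^{-1/2}$. Multiplying each $Y_t$ by an independent random sign centers it without changing $S$. ∎

### A.5 Proof of Lemma 4

Let a superscript $\circ$ denote deletion of one vector $Y$ from $S$. Every resolvent satisfies
$$R=R^\circ-\frac{R^\circ YY'R^\circ}{T+Y'R^\circ Y}.$$
Expanding the products, each entry of $\Theta-\Theta^\circ$ is a combination, with coefficients of bounded $\ell_1$ norm, of terms
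$$\frac1T(b'Y)(\tilde b'Y)\,\chi,\qquad\chi=\frac{\prod_{i=1}^{j-1}\big(Y'R_i^\circ A_iR_{i+1}^\circ Y/T\big)}{\prod_{i=1}^j\big(1+Y'R_i^\circ Y/T\big)}.$$
Here $b$, $\tilde b$ and the $A_i$ are bounded and independent of $Y$. Since $|R_i^\circ Y|^2\le C\,Y'R_i^\circ Y$, the factor $\chi$ is bounded. Bounded kurtosis then gives $\mathbb E|\Theta-\Theta^\circ|^2=O(T^{-2})$. Part i) follows from the Efron–Stein inequality.

For part ii), let $\bar\chi$ be obtained from $\chi$ by replacing each quadratic form $Y'AY$ with $\operatorname{tr}A$. By (A1), each $Y'AY/T$ has conditional variance $O(1/T)$. Hence $\chi-\bar\chi\to0$ in conditional $L_2$, uniformly. The conditional mean of the displayed term is therefore $b'\tilde b\,\bar\chi/T+o(1/T)$.

The leading term does not depend on the law of $Y$. By Taylor's formula at $\Theta^\circ$, replacing one $\epsilon_t$ with a normal vector changes $\mathbb E[\psi(\Theta)]$ by $o(1/T)$. Replacing the $T$ vectors successively, as in Lindeberg's method, proves the claim. ∎

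## B Proofs of Theorems

### B.1 Proof of Theorem 1

Apply Lemma 1 with $F=N(0,I)$. The first $T$ rows of $Z$ span $\mathbb R^T$ almost surely, so $\mathbb P(E)=1$. The nonzero rows $q_1,\dots,q_T$ of $Z^*$ form a uniformly distributed orthonormal basis.

Given $Z^*$, the coordinates $z_j'q_l$ are independent. They are standard normal for $l<j$ and zero for $l>j$, while $(z_l'q_l)^2\sim\chi^2_{T-l+1}$. Therefore
$$\mathbb E\big[|Za|^2\mid Z^*\big]=\sum_{l=1}^Tw_l(q_l'a)^2,\qquad w_l:=N+T+1-2l.\tag{A3}$$
It follows that $V=\big(\sum_l(q_l'\mathbf 1)^2/w_l\big)^{-1}$. Since $\mathbb E(q_l'\mathbf 1)^2=1$, Jensen's inequality gives (5). ∎

### B.2 Proof of Theorem 2

The estimator is equivariant under invertible lower-triangular maps, which preserve each $\theta_l^2$. We may therefore take $\Sigma=I$.

Write $W_{\cdot k}=LL_k'$, where $L$ is $N\times k$ and lower trapezoidal, and its top block $L_k$ is the Cholesky factor of $W_k$. By Bartlett's decomposition, $L$ has density proportional to $\prod_jL_{jj}^{T-j-1}\exp(-\operatorname{tr}(L'L)/2)$. It is independent of $\bar X$.

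Let $\tau:=\sqrt T\,L_k^{-1}\bar X_k$ and $s_j:=\sum_{l\ge j}\nu_l$. Then $H_l=\sum_{j\le l}\tau_j^2$ and
$$\sqrt T\hat\mu=\sqrt T\bar X-L\varphi(\tau),\qquad\varphi_j:=\hat\lambda s_j\tau_j.$$
Moreover, $Q=\sum_j\rho_j\tau_j^2$, where
$$\rho_j:=\sum_{l,m\ge j}\nu_l\nu_m(N+T-2-l-m)=(N+T-2-2j)s_j^2-2s_j\sum_{i>j}s_i\ \ge\ hs_j^2.\tag{A4}$$
Put $\tilde Q:=Q+\eta T$, so that $\partial_i\hat\lambda=-2\hat\lambda\rho_i\tau_i/\tilde Q$.

*The cross term.* Apply Stein's identity conditionally on $L$. Since $\sum_js_j=D$ and $s_j\le1$,
$$\mathbb E\big[\sqrt T(\bar X-\mu)'L\varphi\big]=\mathbb E[\operatorname{div}\varphi]\ge(D-2)\,\mathbb E[\hat\lambda].\tag{A5}$$

*The quadratic term.* For $i\ge j$, consider the substitution $L\mapsto L(I+xe_ie_j')$. To first order in $x$, it changes $\tau_i$ by $-x\tau_j$ and $\operatorname{tr}(L'L)/2$ by $x(L'L)_{ij}$. It preserves the measure $\prod_lL_{ll}^{T-l-1}dL$ if $i>j$, and multiplies it by $(1+x)^{N+T-2j}$ if $i=j$. Differentiating at $x=0$ gives
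$$\mathbb E\big[(L'L)_{ij}f(\tau)\big]=\mathbb E\big[\mathbb 1_{\{i=j\}}(N+T-2j)f(\tau)-\tau_j\partial_if(\tau)\big]$$
for smooth $f$ such that $f$ and $|\tau||\nabla f|$ are bounded.

Take $f=\varphi_i\varphi_j$ and sum over $i\geq j$, counting $i>j$ twice. By (A4), the terms in which $\hat\lambda$ is not differentiated add up to $\hat\lambda^2Q$. Hence
$$\mathbb E|L\varphi|^2=\mathbb E\Big[\hat\lambda^2Q+\frac{4\hat\lambda^2}{\tilde Q}\sum_{i\ge j}(2-\mathbb 1_{\{i=j\}})\,s_is_j\rho_i\tau_i^2\tau_j^2\Big].$$
For $i\ge j$, we have $s_is_j\le s_j^2\le\rho_j/h$. Consequently,
$$\mathbb E|L\varphi|^2\le(1+8/h)\,\mathbb E[\hat\lambda^2Q]\le(D-2)\,\mathbb E[\hat\lambda].\tag{A6}$$

Combining (A5) and (A6) gives $TR_P(\hat\mu)\le N-(D-2)\mathbb E[\hat\lambda]$. Jensen's inequality yields (6). The inverse Wishart mean gives $\mathbb E[H_l]=(l+T\theta_l^2)/(T-2-l)$, which yields (7). ∎

### B.3 Proof of Theorem 3

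**Part i).** *Step 1: normal data.* We have $h/T$ bounded away from zero. If $c<1$, then $D/T\to c=d$ and $\mathbb E[Q]/T=(1+o(1))(d+\theta_k^2)$.

If $c>1$, the measure $\sum_l\nu_l\delta_{l/T}$ converges to the image of $\nu$ under $u\mapsto u\wedge(1-\eta)$. This map does not increase $(u\wedge v+\theta^2)/(1-u\wedge v)$. It multiplies $1+c-u-v$ by at most $1+2\eta/(c-1)$. Lemma 2 and (7) thus give, uniformly over $\mathcal N$,
$$D/T\ge d-\eta-o(1),\qquad\mathbb E[Q]/T\le\Big(1+\frac{2\eta}{c-1}+o(1)\Big)(d+\theta_k^2).$$
In both cases, (6) proves (8) over $\mathcal N$.

It remains to compare any sequence in $\mathcal V_M$ with the normal sequence having the same means and covariances. We show that the risks differ by $o(1)$. By equivariance, take $\Sigma=I$. By passing to subsequences, assume that $\theta_k$ either diverges or is bounded.

*Step 2: uniform integrability.* The algebraic identities of Section B.2 hold whenever $W_k$ is invertible. Write the first $k$ columns of the centered $T\times N$ data matrix as $OL_k'$, where $O'O=I$ and $O'\mathbf 1=0$. Then
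$$\hat\mu_\eta-\mu=\sum_ta_t\epsilon_t,\qquad a:=\mathbf 1/T-O\varphi/\sqrt T.$$
By (A4),
$$T\,|a-\mathbf 1/T|^2=|\varphi|^2\le\frac{D^2}{h(Q+\eta T)}\le C.\tag{A7}$$
The loss is therefore at most $C\|S\|$, also when $W_k$ is singular. By Lemma 3i, it is uniformly integrable.

*Step 3: $\theta_k\to\infty$.* We have $Q\ge h\nu_k^2H_k\ge h\nu_k^2|\bar X_k|^2/\|S\|$, and $\nu_k$ is bounded away from zero. Hence $Q/T\to\infty$ in probability. By (A7), $|\hat\mu_\eta-\bar X|\to0$ in probability, so both risks tend to $c$.

*Step 4: $\theta_k$ bounded.* Let $\bar\epsilon:=\bar X-\mu$ and $\xi:=\sum_l\nu_lW_{\cdot l}W_l^{-1}\bar X_l$. The loss $|\bar\epsilon-\hat\lambda\xi|^2$ is a continuous function, with convergent coefficients, of
$$\Theta:=\big(|\bar\epsilon|^2,\ \bar\epsilon'\xi,\ |\xi|^2,\ Q/T\big).$$
Let $e_0$ be the first basis vector of $\mathbb R^{N+1}$, and let $J$ delete that coordinate. Then $\bar\epsilon=JSe_0$ and $W/T=J(S-Se_0e_0'S)J'$. Also, $TW_l^{-1}$ is the lower-right block of $S_l^{-1}$. Thus the entries of $\Theta$ have the form of regular statistics, except that $S$ and $S_l^{-1}$ appear as factors.

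Replace $S_l^{-1}$ with $(S_l+\zeta I)^{-1}$, and $S$ with
$$S(I+\zeta S)^{-1}=\zeta^{-1}I-\zeta^{-2}(S+\zeta^{-1}I)^{-1}.$$
The resulting vector $\Theta_\zeta$ is regular. On the event $\{\|S\|\vee\|S_k^{-1}\|\le K\}$, we have $|\Theta|\le C_K$ and $|\Theta-\Theta_\zeta|\le C_K\zeta$. By Lemma 3, this event has limiting probability arbitrarily close to one for large $K$.

Apply Lemma 4ii to $\Theta_\zeta$, then let $\zeta\to0$ and $K\to\infty$. The laws of $\Theta$ under the two sequences are tight and have the same subsequential limits. Step 2 converts this into asymptotic equality of the risks.

**Part ii).** The derivative of $x\mapsto x^2/(x+\theta^2)$ is at most one. Hence
$$c-\frac{d^2}{d+\theta^2}-\frac{c\theta^2}{c+\theta^2}=\frac{c^2}{c+\theta^2}-\frac{d^2}{d+\theta^2}\le c-d=r(c).$$
Combine this with (2), (8) and $\theta_k\le\theta$. A diagonal argument shows that, for $\eta_T\to0$ slowly enough, $\hat\mu_{\eta_T}$ is safe, has limiting regret at most $r(c)$, and has gain at least $d$.

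Conversely, an estimator with finite worst-case regret has bounded risk, and so does a safe estimator for large $T$. At $\mu=0$, regret equals risk. For $c>1$, the right side of (5) tends to $\big(\int_0^1(1+c-2u)^{-1}du\big)^{-1}=r(c)$. For $c<1$, the lower bound $r(c)=0$ is immediate. This proves (9).

**Part iii).** The oracle risk is (2) with $\theta^2$ replaced by $\theta_g^2:=\min_\beta(\mu-\beta\mathbf 1)'\Sigma^{-1}(\mu-\beta\mathbf 1)$. The change of variables preserves the loss. The first $k\le N-1$ new variables are differences, so $\theta_k^2\le\theta_g^2$. The proof of part ii) then applies with $\theta_g$ in place of $\theta$. ∎

### B.4 Proof of Theorem 4

**Part i).** For $\kappa=3$, the bound follows from Theorem 1 because $r_1=r$. For $\kappa>3$, by continuity it suffices to prove the bound $r_p(c)$ for each $p\in(3/\kappa,c\wedge1)$.

Let $k:=\lceil pT+T^{2/3}\rceil$. Let $\iota$ be Bernoulli($p$), independent of standard normal variables $g_1,\dots,g_N$. Let $F$ be the law of the vector with coordinates
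$$\frac{\iota g_j}{\sqrt p}\quad(j\le k),\qquad\frac{\iota g_{k+1}/\sqrt p+\varepsilon(\iota-p)}{\sqrt{1+\varepsilon^2p(1-p)}},\qquad g_j\quad(j\ge k+2).$$
It has mean zero and identity covariance. At $\varepsilon=0$, every unit linear combination has fourth moment at most $3/p<\kappa$. The perturbation changes its $L_4$ norm by $O(\varepsilon)$, uniformly. Thus $F\in\mathcal K_\kappa$ for a fixed small $\varepsilon>0$.

Call date $t$ active if $\iota_t=1$. The active dates are determined by $Z^*$, and their number $n$ satisfies $1\le n\le k$ with probability tending to one. On this event:

- The first $n$ rows of $Z$ produce an orthonormal basis $q_1,\dots,q_n$ of the vectors supported on active dates.
- Row $k+1$ adds a unit vector $q_0$ that is constant on inactive dates and zero on active ones. Hence $\mathbf 1\in\operatorname{span}(q_0,\dots,q_n)$ and $E$ occurs.
- The coordinates of the last $w_0:=N-k-1$ rows along $q_0,\dots,q_n$ are standard normal. They are independent of $Z^*$ and of the other coordinates of those rows.

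Dropping row $k+1$ and computing as in (A3), we obtain
$$\mathbb E\big[|Za|^2\mid Z^*\big]\ge\sum_{l=0}^nw_l(q_l'a)^2,\qquad w_l:=w_0+\frac{k+n+1-2l}p\quad(l\ge1).$$
Given the active dates, $\mathbb E(q_l'\mathbf 1)^2=1$ for $l\ge1$, and $(q_0'\mathbf 1)^2=T-n$. By Jensen's inequality, the conditional mean of $V$ is at least
$$\Big(\sum_{l=1}^n\frac1{w_l}+\frac{T-n}{w_0}\Big)^{-1},$$
which tends to $r_p(c)$ in probability. Lemma 1 and Fatou's lemma give the first inequality in (10). The regret bound follows as in Section B.3.

Finally, $r_p(c)$ is the harmonic mean of $w:=c-p+2\iota U$, where $U$ is uniform on $[0,1]$ and independent of $\iota$. Hence $r_p(c)\ge c-p$.

**Part ii), upper bound.** For $c\le p$, use $\operatorname{Gain}\le c\le1$. For $c>p$, the variable $w$ has mean $c$ and variance at most $4p/3$. The identity $\mathbb E[1/w]=1/c+\mathbb E[(w-c)^2/(c^2w)]$ gives
$$c-r_p(c)\le p\Big(1\wedge\frac4{3(c-p)}\Big)\le p\Big(1\wedge\frac4{1+c}\Big).$$

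**Part ii), lower bound.** Here $C$ denotes an absolute constant.

*Step 1: the estimator.* Take three disjoint blocks of $n:=\lfloor T/3\rfloor$ observations. Let $k:=N\wedge\lfloor\gamma_0T/\kappa\rfloor$ and $\lambda:=\gamma_1/(1+c)$, for small absolute constants $\gamma_0,\gamma_1$. Put $u:=\lim k/T$, so that $\kappa u\le1$.

Let $x_t$ contain the first $k$ entries of $X_t$. Let $\Omega$ be the inverse of the average of $x_tx_t'$ over block 1, or zero if that average is singular. Let $\bar x_2,\bar x_3$ be the means over blocks 2 and 3. With $f(z):=\sqrt{1-(\sin z)/2}$, set $f_t:=f(\lambda x_t'\Omega\bar x_2)$ in block 3 and $f_t:=1$ elsewhere. Define
$$\tilde\mu:=\frac{\sum_tf_tX_t}{\sum_tf_t},\qquad\chi:=1\wedge\frac{4\log_+\big(1/|\bar x_2'\Omega\bar x_3|\big)}{\log T},\qquad\delta_T:=(1-\chi)\bar X+\chi\tilde\mu.$$

By triangular equivariance, take $\Sigma=I$, and let $\vartheta:=\mathbb E[x_t]$. The errors of $\bar X$ and $\tilde\mu$ have bounded fourth moments. Indeed, $f$ is bounded above and below, and given the other observations, the vectors $f_t\epsilon_t$ in block 3 are i.i.d. with bounded mean and fourth moment $O(N^2)$. We may therefore ignore events of vanishing probability.

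Oliveira (2016, Theorem 1.1) proves the following. Suppose $\mathbb E(v'x)^4\le K(\mathbb E(v'x)^2)^2$ for all $v$. Then, with probability at least $1-\varepsilon$, the average of $n$ independent copies of $xx'$ dominates
$$\Big(1-9\sqrt{K\big(k+2\log(2/\varepsilon)\big)/n}\Big)\,\mathbb E[xx'].$$
Here $K\le4\kappa$. For small $\gamma_0$, we thus have $\Omega\preceq2(I+\vartheta\vartheta')^{-1}$ with probability tending to one. In the analysis, we set $\Omega=0$ off this event.

*Step 2: the weight $\chi$.* Conditioning on $\Omega$ gives $\bar x_2'\Omega\bar x_3=\vartheta'\Omega\vartheta+O_P(T^{-1/2})$. For $\vartheta\ne0$,
$$\frac{|\vartheta|^4}{\vartheta'\Omega^{-1}\vartheta}\le\vartheta'\Omega\vartheta\le2|\vartheta|^2,\qquad\vartheta'\Omega^{-1}\vartheta=O_P(|\vartheta|^2+|\vartheta|^4).$$
If $|\vartheta|$ is bounded away from zero, then $\chi\to0$ in probability and the risk tends to $c$.

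If $\vartheta\to0$, then $|\bar x_2'\Omega\bar x_3|\vee T^{-1/4}$ and $|\vartheta|^2\vee T^{-1/4}$ have the same order in probability. Hence $\chi$ differs by $o_P(1)$ from a deterministic number in $[0,1]$, which equals one when $\mu=0$. By subsequences and convexity of the loss, it suffices to show that
$$R_P(\tilde\mu)\le c-\lambda u/6+C(1+c)\lambda^2u+o(1)\quad\text{whenever }\vartheta\to0.\tag{A8}$$
For small $\gamma_1$, this gives safety and a gain of at least $\lambda u/12$, which proves the lower bound in (11).

*Step 3: proof of (A8).* Let $(\epsilon,x)$ be an observation in block 3, and let $\mathbb E^\circ$ integrate over it alone. Let $z:=\lambda x'\Omega\bar x_2$, and let $\bar\epsilon_1,\bar\epsilon_2$ be the means of $\epsilon_t$ over blocks 1 and 2. Expanding the square,
$$\mathbb E\Big|\frac1T\sum_tf_t\epsilon_t\Big|^2=\frac{2c}3+\frac{\mathbb E[f(z)^2|\epsilon|^2]}{3T}+\frac29\mathbb E\big[\epsilon'(\bar\epsilon_1+\bar\epsilon_2)f(z)\big]+\frac19\mathbb E\big|\mathbb E^\circ[f(z)\epsilon]\big|^2+o(1).\tag{A9}$$

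Given block 1 and $\epsilon$, the pair $(\epsilon'\bar\epsilon_2,z)$ is a sum of i.i.d. vectors. Its mean is $o_P(1)$ and its covariance is $O_P(1)$. Bounded kurtosis gives Lyapunov's condition and uniform integrability. Up to $o(1)$, we may therefore evaluate the second and third terms of (A9) as if this pair were conditionally centered normal, with the same covariance.

(a) By symmetry of the normal law, $\mathbb E[|\epsilon|^2\sin z]/T\to0$. The second term of (A9) tends to $c/3$.

(b) The conditional covariance of $\epsilon'\bar\epsilon_2$ and $z$ is $\lambda x'\Omega x/n$, up to a term vanishing in $L_1$. We have $f'(z)\le-1/4+C|z|$ and $\operatorname{tr}\Omega\ge k^2/\operatorname{tr}\Omega^{-1}=k(1+o_P(1))$. Also, $\mathbb Ez^2\le C\lambda^2u+o(1)$ and $\mathbb E(x'\Omega x/n)^2\le C\kappa u^2+o(1)$. Stein's identity, the Cauchy–Schwarz inequality and $\kappa u\le1$ give
$$\mathbb E[\epsilon'\bar\epsilon_2f(z)]\le-\tfrac34\lambda u+C\lambda^2u+o(1).$$

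(c) The conditional mean of $f(z)$ is, up to $o_P(1)$, a bounded uniformly continuous function of $x'\Omega^2x/n$. Replacing $\Omega$ with $(\Omega^{-1}+\zeta I)^{-1}$ changes this quadratic form by $O_P(\zeta)$. By Lemma 4i, applied conditionally on $x$, the regularized form differs by $o_P(1)$ from a function of $x$ alone. The variable $\epsilon'\bar\epsilon_1$ has bounded variance and mean zero given $\epsilon$. Letting $T\to\infty$ and then $\zeta\to0$ gives $\mathbb E[\epsilon'\bar\epsilon_1f(z)]\to0$.

(d) By Bessel's inequality, $\mathbb E|\mathbb E^\circ[f(z)\epsilon]|^2\le\mathbb E(f(z)-1)^2\le C\lambda^2u+o(1)$.

Thus (A9) is at most $c-\lambda u/6+C\lambda^2u+o(1)$.

It remains to bound the denominator of $\tilde\mu$. We have $f(z)\ge1-z/4-Cz^2$, $\mathbb E^\circ z=o_P(1)$ and $\mathbb E^\circ z^2\le C\lambda^2u+o_P(1)$. The conditional law of large numbers gives
$$T^{-1}\sum_tf_t\ge1-C\lambda^2u-o_P(1).$$
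Dividing by the square of this quantity and using uniform integrability proves (A8). ∎
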